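\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\hh}{\mathsf{H}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Lya}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Lyapunov and Sylvester equations:\\ Residual preserving quadratures are optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertram and Fa\ss bender characterized the Runge-Kutta quadratures for Lyapunov and Sylvester equations which keep the residual of low rank, and identified them with the ADI iteration. This paper shows that these methods are optimal among all low rank approximations. For dissipative coefficients and a constant term of any rank, $k$ (tangential) ADI steps achieve the same infimum of the nuclear norm of the residual as arbitrary matrices of rank $k$. A sharp inequality bounds the distance of any such matrix from an ADI iterate by the excess of its residual. For strictly dissipative coefficients every local minimizer is a multi-stage ADI approximation, so the low rank of the residual follows from optimality. In the Schatten $p$-norm, with a constant term of rank one, ADI is optimal up to the factor $(2k+1)^{1-1/p}$ for Sylvester equations and $(k+1)^{1-1/p}$ for Hermitian approximations in Lyapunov equations. Both factors are best possible.
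\end{abstract}

\section{Introduction}
We consider low rank approximations to the solution of the Sylvester equation
\begin{equation}\label{eq:sylv}
A\mathcal{Y}+\mathcal{Y}B^\hh+FG^\hh=0
\end{equation}
with $A\in\C^{n\times n}$, $B\in\C^{m\times m}$, $F\in\C^{n\times r}$ and $G\in\C^{m\times r}$, and of its special case, the Lyapunov equation
\begin{equation}\label{eq:lyap}
A\mathcal{P}+\mathcal{P}A^\hh+FF^\hh=0 .
\end{equation}
Applications and algorithms are surveyed in \cite{Sim16}. For large problems an approximation is judged by its residual,
\[
\Res(Y)=AY+YB^\hh+FG^\hh,\qquad \Lya(X)=AX+XA^\hh+FF^\hh .
\]
If $Y$ has rank $k$, then $\Res(Y)$ can have rank $2k+r$. The iterates of the low rank alternating directions implicit (ADI) method \cite{LiW02,BenLT09} are exceptional, as their residuals have rank at most $r$, see \cite{BenK14}.

Bertram and Fa\ss bender \cite{BerF19} took this property as a design principle. They apply Runge-Kutta methods to a system of differential equations associated with \eqref{eq:sylv} or \eqref{eq:lyap}, derive a condition on the Butcher tableaus under which a rank one residual is preserved, and prove that the resulting methods reproduce the ADI iterates \cite[Thms.~2, 5 and Sec.~4]{BerF19}. Later they showed, also for Riccati equations, that the low rank of the residual singles out the ADI approximation within a given rational Krylov subspace \cite{BerF20}. These results leave open what is lost by imposing the rank condition. Another quadrature, a projection method or a truncation might reach a smaller residual with the same number of columns.

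Several optimality properties of ADI are known. For Lyapunov equations it performs an $\mathcal{H}_2$ pseudo-optimal model reduction \cite{WolP13}, and for special shifts it coincides with a Galerkin projection \cite{FlaG12}. Benner and Breiten \cite{BenB14} connect locally optimal low rank solutions, in particular in the energy norm, with $\mathcal{H}_2$-optimal interpolation. K\"urschner \cite{Kue18} minimizes the residual over the ADI shifts, and Lin and Simoncini \cite{LinS13} minimize its Frobenius norm over a fixed subspace. ADI also yields upper bounds for the best low rank error in terms of Zolotarev numbers \cite{BecT17}. The closest global result we know is due to Moussa \cite{Mou19}. He shows that on separated real sets the Zolotarev number is the smallest maximal relative error of a real rank $k$ approximation of $1/(x-y)$. In the language of \eqref{eq:sylv} this concerns real diagonal coefficients and the largest entry of the residual.

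In this paper we show that in the nuclear norm $\|\cdot\|_1$ nothing is lost. Let $A$ and $B$ have negative definite Hermitian parts; they need not be normal. For $r=1$, $F=f$ and $G=g$ we prove
\begin{equation}\label{eq:main}
\min_{\rank Y\le k}\|\Res(Y)\|_1=\min_{\ell\le k}\ \min_{\hat\alpha_j,\breve\alpha_j\in\C_-}\|\varphi(A)f\|\,\|\psi(B)g\|,
\end{equation}
where
\begin{equation}\label{eq:phipsi}
\varphi(z)=\prod_{j=1}^{\ell}\frac{z-\overline{\breve\alpha_j}}{z+\hat\alpha_j},\qquad
\psi(z)=\prod_{j=1}^{\ell}\frac{z-\overline{\hat\alpha_j}}{z+\breve\alpha_j}.
\end{equation}
The right-hand side is the smallest residual of at most $k$ ADI steps. Moreover, \emph{every} local minimizer on the left-hand side is an ADI iterate (Theorem~\ref{thm:min}). Thus the conclusion of \cite{BerF19} holds without any assumption on a Runge-Kutta structure, a Krylov subspace or the rank of the residual. Our main result, Theorem~\ref{thm:main}, is a quantitative version for arbitrary $r$ and semidefinite Hermitian parts. It converts any matrix of rank $k$ into an ADI iterate, and the distance between the two is bounded by the decrease of the residual. Theorem~\ref{thm:schatten} gives the exact worst-case loss in all other Schatten norms for $r=1$.

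The paper is organized as follows. Section~\ref{sec:prelim} recalls the quadrature framework and the ADI method. Section~\ref{sec:lyap} treats the Lyapunov equation, where the Loewner order is available. Section~\ref{sec:sylv} contains the main results on the Sylvester equation, whose proofs are independent of Section~\ref{sec:lyap}. Other norms are discussed in Section~\ref{sec:schatten}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
The open left and right half-planes are denoted by $\C_-$ and $\C_+$. A matrix is stable if its eigenvalues lie in $\C_-$. We set
\[
A_0=-\tfrac12(A+A^\hh),\qquad B_0=-\tfrac12(B+B^\hh),
\]
and call $A$ dissipative if $A_0\succeq0$ and strictly dissipative if $A_0\succ0$. Throughout, $A$ and $B$ have no eigenvalues in $\C_+$.

The Euclidean norm of a vector is $\|\cdot\|$. The Schatten norm $\|M\|_p$ is the $\ell^p$-norm of the singular values of $M$. So $p=1,2,\infty$ give the nuclear, Frobenius and spectral norm, which agree on matrices of rank one. For dissipative $A$ and $B$ we use the seminorm
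\[
\|E\|_{A,B}=\|A_0^{1/2}EB_0^{1/2}\|_1 ,
\]
which is a norm in the strictly dissipative case. The number of positive eigenvalues of a Hermitian matrix $X$ is $\pi(X)$.

\subsection{Numerical integration}\label{sec:RK}
Let $r=1$. Equation \eqref{eq:sylv} is the Sylvester equation of \cite{BerF19} with $-B^\hh$ in place of $B$ and $-g$ in place of $g$. Starting from $Y_0=0$, $\hat h_0=f$ and $\breve h_0=g$, a step of the $s$-stage quadrature proposed there reads
\begin{equation}\label{eq:RK}
\begin{aligned}
\hat{\mathcal H}_j&=\hat h_{j-1}\one^\TT+A\hat{\mathcal H}_j\hat\Lambda^\TT, & \hat h_j&=\hat h_{j-1}+A\hat{\mathcal H}_j\hat\beta,\\
\breve{\mathcal H}_j&=\breve h_{j-1}\one^\TT+B\breve{\mathcal H}_j\breve\Lambda^\TT, & \breve h_j&=\breve h_{j-1}+B\breve{\mathcal H}_j\breve\beta,\\
Y_j&=Y_{j-1}+\hat{\mathcal H}_j\diag(\beta)\breve{\mathcal H}_j^\hh .
\end{aligned}
\end{equation}
Here $\one\in\R^s$ is the vector of ones, and $\hat\Lambda,\breve\Lambda\in\C^{s\times s}$ and $\beta,\hat\beta,\breve\beta\in\C^s$ may change from step to step. For any tableaus, the rank of $Y_j$ is at most the total number of stages used. The residual equals $\hat h_j\breve h_j^\hh$ if $\hat\beta=\beta$, $\breve\beta=\overline\beta$ and
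\begin{equation}\label{eq:M}
\diag(\beta)\overline{\breve\Lambda}+\hat\Lambda^\TT\diag(\beta)-\beta\beta^\TT=0 .
\end{equation}
For any prescribed diagonal entries $\hat\mu_j,\breve\mu_j\in\C_+$ there are diagonally implicit (DIRK) tableaus with this property. They yield the ADI iterate with the shifts $\hat\alpha_j=-1/\hat\mu_j$ and $\breve\alpha_j=-1/\breve\mu_j$, see \cite[Sec.~4]{BerF19}.

\subsection{The ADI method}
We use the tangential form of ADI, which adds one column per step for every $r$; for Lyapunov equations see \cite{WolPL13,SmiW25}. Start with $Y=0$, $\hat H=F$ and $\breve H=G$. A step is given by shifts $\hat\alpha,\breve\alpha\in\C_-$ and directions $\hat d,\breve d\in\C^r$ with $\hat\alpha+\overline{\breve\alpha}+\breve d^\hh\hat d=0$, and it reads
\begin{equation}\label{eq:adi}
\begin{gathered}
\hat z=-(A+\hat\alpha I)^{-1}\hat H\hat d,\qquad \breve z=-(B+\breve\alpha I)^{-1}\breve H\breve d,\\
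Y\leftarrow Y+\hat z\breve z^\hh,\qquad \hat H\leftarrow\hat H-\hat z\breve d^\hh,\qquad \breve H\leftarrow\breve H-\breve z\hat d^\hh .
\end{gathered}
\end{equation}
The result $Y$ of finitely many steps is called an \emph{ADI iterate}. For $r=1$ this is the usual factored ADI method, and after $\ell$ steps $\hat H=\varphi(A)f$ and $\breve H=\psi(B)g$ with $\varphi,\psi$ from \eqref{eq:phipsi}. For \eqref{eq:lyap} we call an iterate \emph{symmetric} if $\hat\alpha=\breve\alpha$ and $\hat d=\breve d$ in every step. It then has the form $ZZ^\hh$.

Several steps can be combined. We call $Y=\hat Z\breve Z^\hh$ with $\hat Z\in\C^{n\times k}$ and $\breve Z\in\C^{m\times k}$ a \emph{$k$-stage ADI approximation} if there are stable $\hat S,\breve S\in\C^{k\times k}$ and matrices $\hat D,\breve D\in\C^{r\times k}$ with
\begin{equation}\label{eq:stage}
A\hat Z+\hat Z\hat S+F\hat D=0,\qquad B\breve Z+\breve Z\breve S+G\breve D=0,\qquad \hat S+\breve S^\hh+\breve D^\hh\hat D=0 .
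\end{equation}
The first two equations determine $\hat Z$ and $\breve Z$ uniquely. For $k=1$ we recover \eqref{eq:adi}, and for $k=0$ we mean $Y=0$.

The third equation is a coordinate free form of \eqref{eq:M}. Indeed, if $\hat\Lambda$, $\breve\Lambda$ and $\diag(\beta)$ are regular, then $\hat Z=\hat{\mathcal H}_1\diag(\beta)$ and $\breve Z=\breve{\mathcal H}_1$ satisfy the first two equations with
\[
\hat S=-\diag(\beta)^{-1}\hat\Lambda^{-\TT}\diag(\beta),\quad \hat D=\one^\TT\hat\Lambda^{-\TT}\diag(\beta),\quad \breve S=-\breve\Lambda^{-\TT},\quad \breve D=\one^\TT\breve\Lambda^{-\TT},
\]
and the third one is then equivalent to \eqref{eq:M}. Descriptions of ADI by such equations are known, see \cite{WolP13,BerF20}. Part (b) of the next lemma is the usual cascade factorization from \cite{BarGKR08}. We include the short proof.

\begin{lem}\label{lem:stage}
Let $Y$ be a $k$-stage ADI approximation.
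\begin{itemize}
\item[(a)] $\Res(Y)=(F-\hat Z\breve D^\hh)(G-\breve Z\hat D^\hh)^\hh$.
\item[(b)] If $r=1$ or $\hat S$ is diagonalizable, then $Y$ is an ADI iterate with $k$ steps whose shifts are the eigenvalues of $\hat S$ and $\breve S$.
\item[(c)] In general, $Y$ is a limit of ADI iterates with $k$ steps.
\end{itemize}
\end{lem}

\begin{proof}
The first two equations in \eqref{eq:stage} give
\[
\Res(Y)=-\hat Z(\hat S+\breve S^\hh)\breve Z^\hh-F\hat D\breve Z^\hh-\hat Z\breve D^\hh G^\hh+FG^\hh ,
\]
and (a) follows from the third.

For (b) we first find eigenvectors $\hat Sx=\hat\alpha x$ and $\breve Sy=\breve\alpha y$ with $y^\hh x\neq0$. If $\hat S$ is diagonalizable, its eigenvectors span $\C^k$, so this is possible. If $r=1$, any pair will do. For $\hat Dx=0$ would imply $\breve S^\hh x=-\hat\alpha x$, which contradicts stability, and likewise $\breve Dy\ne0$. Hence $(\hat\alpha+\overline{\breve\alpha})y^\hh x=-(\breve Dy)^\hh\hat Dx\neq0$.

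Normalize $y^\hh x=1$ and let $T=[x,T_2]$, where the columns of $T_2$ are a basis of $y^\perp$. Then $T^{-\hh}e_1=y$. Passing to $\hat ZT$, $T^{-1}\hat ST$, $\hat DT$ and $\breve ZT^{-\hh}$, $T^\hh\breve ST^{-\hh}$, $\breve DT^{-\hh}$ preserves $Y$ and \eqref{eq:stage}. Write the new matrices as $\hat Z=[\hat z,\hat Z_2]$, $\hat D=[\hat d,\hat D_2]$, $\breve Z=[\breve z,\breve Z_2]$ and $\breve D=[\breve d,\breve D_2]$. The third equation in \eqref{eq:stage} yields $\hat\alpha+\overline{\breve\alpha}+\breve d^\hh\hat d=0$ and
\[
\hat S=\begin{bmatrix}\hat\alpha&-\breve d^\hh\hat D_2\\0&\hat S_2\end{bmatrix},\qquad
\breve S=\begin{bmatrix}\breve\alpha&-\hat d^\hh\breve D_2\\0&\breve S_2\end{bmatrix}.
\]
Thus $\hat z,\breve z$ come from one step \eqref{eq:adi}, and the blocks with index $2$ satisfy \eqref{eq:stage} with $F-\hat z\breve d^\hh$ and $G-\breve z\hat d^\hh$ in place of $F$ and $G$. These blocks inherit stability and diagonalizability, so (b) follows by induction.

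For (c), approximate $\hat S$ by diagonalizable matrices, keep $\hat D$ and $\breve D$, and define $\breve S$ by the third equation. Stability persists under small perturbations, and $\hat Z,\breve Z$ depend continuously on the data.
\end{proof}

Applying (a) step by step shows that $\Res(Y)=\hat H\breve H^\hh$ throughout \eqref{eq:adi}.

\section{Lyapunov equation}\label{sec:lyap}
In this section $A$ is stable. We show that every Hermitian matrix with a positive semidefinite residual lies below an ADI iterate. This order statement is a state space relative of the classical results on interpolation with a prescribed number of poles \cite{AdaAK71,BalGR90}. The proof removes one positive eigenvalue at a time, as in the Schur algorithm.

\begin{lem}\label{lem:order}
Let $X$ be Hermitian with $\Lya(X)\succeq0$. Then there is a symmetric ADI iterate $P$ with at most $\pi(X)$ steps such that $X\preceq P$.
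\end{lem}

\begin{proof}
We use induction on $k=\pi(X)$, for all $F$ simultaneously. For $k=0$ take $P=0$. For $k\geq1$ it suffices to find $\alpha\in\C_-$ and $d\in\C^r$ with $\|d\|^2=-2\Real\alpha$ such that
\begin{equation}\label{eq:drop}
\pi(X-zz^\hh)\le k-1\qquad\text{for}\quad z=-(A+\alpha I)^{-1}Fd .
\end{equation}
Indeed, by Lemma~\ref{lem:stage}(a), $\Lya(X)$ is also the residual of $X-zz^\hh$ in the Lyapunov equation with $F-zd^\hh$ in place of $F$, and the induction hypothesis applies to that equation.

First let $X$ be regular. The matrix $C=A+FF^\hh X^{-1}$ satisfies
\begin{equation}\label{eq:C}
CX+XC^\hh=\Lya(X)+FF^\hh\succeq FF^\hh .
\end{equation}
If $C$ were stable, this would imply $X\preceq0$. Hence $Cz=-\alpha z$ for some $z\neq0$ and $\Real\alpha\le0$. With $d=F^\hh X^{-1}z$ we have $(A+\alpha I)z=-Fd$, and $d\ne0$ because $A+\alpha I$ is regular. Evaluating the quadratic forms in \eqref{eq:C} at $X^{-1}z$ gives
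\[
-2\Real(\alpha)\,z^\hh X^{-1}z\ge\|d\|^2>0 .
\]
So $\alpha\in\C_-$. We scale $z$ such that $\|d\|^2=-2\Real\alpha$, and then $z^\hh X^{-1}z\ge1$. The two Schur complements of $\left[\begin{smallmatrix}X&z\\ z^\hh&1\end{smallmatrix}\right]$ now show that
\[
1+\pi(X-zz^\hh)=\pi(X)+\pi(1-z^\hh X^{-1}z)=k ,
\]
which proves \eqref{eq:drop}.

If $X$ is singular, let $T\succ0$ solve $AT+TA^\hh=-I$. For small $\delta>0$ the matrix $X_\delta=X-\delta T$ is regular, $\pi(X_\delta)=k$ and $\Lya(X_\delta)=\Lya(X)+\delta I\succeq0$. Let $\alpha_\delta,d_\delta,z_\delta$ satisfy \eqref{eq:drop} for $X_\delta$, and let $\lambda_k$ denote the $k$th largest eigenvalue. Weyl's inequality gives $\|z_\delta\|^2\ge\lambda_k(X_\delta)$, which tends to $\lambda_k(X)>0$ as $\delta\to0$. On the other hand, stability of $A$ gives a constant $c$ with
\[
\|z_\delta\|\le c\,|\Real\alpha_\delta|^{1/2}/(1+|\alpha_\delta|).
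\]
Therefore $\alpha_\delta$ stays in a compact subset of $\C_-$. A subsequence of $(\alpha_\delta,d_\delta)$ converges, and its limit satisfies $\lambda_k(X-zz^\hh)\le0$, which is \eqref{eq:drop}.
\end{proof}

An arbitrary Hermitian $X$ is handled by splitting its residual.

\begin{thm}\label{thm:lyap}
Let $A$ be stable and let $X$ be Hermitian with $\pi(X)\le k$. Let $\Lya(X)=R_+-R_-$ be the decomposition into positive and negative part. Then there is a symmetric ADI iterate $P$ with at most $k$ steps such that
\begin{equation}\label{eq:loewner}
0\preceq\mathcal P-P\preceq\int_0^\infty e^{At}R_+e^{A^\hh t}\,\mathrm dt .
\end{equation}
If $A$ is also dissipative, then
\begin{equation}\label{eq:lyapineq}
\|\Lya(P)\|_1\le\tr R_+\qquad\text{and}\qquad \|\Lya(P)\|_1+2\|X-P\|_{A,A}\le\|\Lya(X)\|_1 ,
\end{equation}
and the minimum of $\|\Lya(\cdot)\|_1$ over all matrices of rank at most $k$, Hermitian or not, is attained by a symmetric ADI iterate with at most $k$ steps.
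\end{thm}

\begin{proof}
Let $E\succeq0$ solve $AE+EA^\hh+R_-=0$ and put $X'=X-E$. Then $\pi(X')\le k$ and $\Lya(X')=R_+$. Lemma~\ref{lem:order} provides $P\succeq X'$. The integral in \eqref{eq:loewner} equals $\mathcal P-X'$, and $P\preceq\mathcal P$ since $\Lya(P)\succeq0$. This proves \eqref{eq:loewner}.

Let $A$ be dissipative. For $M\succeq0$ we have $\tr(A_0M)=\|M\|_{A,A}$. Taking traces therefore gives
\[
\tr R_+-\|\Lya(P)\|_1=2\|P-X'\|_{A,A},\qquad \tr R_-=2\|X-X'\|_{A,A}.
\]
The first identity yields the first inequality in \eqref{eq:lyapineq}. The sum of both and the triangle inequality yield the second.

Finally, a minimizer $Y$ of rank at most $k$ exists, as the Lyapunov operator is invertible and the constraint set is closed. The quadratic form of $X=\frac12(Y+Y^\hh)$ vanishes on $\ker Y$, so $\pi(X)\le k$. As $\Lya(X)$ is the Hermitian part of $\Lya(Y)$, we get $\|\Lya(P)\|_1\le\|\Lya(X)\|_1\le\|\Lya(Y)\|_1$.
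\end{proof}

\begin{rem}
For every stable $A$ there is $M\succ0$ with $A^\hh M+MA\preceq0$. By a similarity transformation, ADI is then optimal in the norm $\|M^{1/2}\Lya(\cdot)M^{1/2}\|_1$. Without a weight, stability alone is not enough, even up to a constant.

To see this, let $\tau\ge1$, define $T\in\R^{3\times3}$ by $Te_1=\tau e_2$, $Te_2=\tau e_3$, $Te_3=0$, and set $A=(T-I)(T+I)^{-1}$ and $f=\tau e_2$. For $z=\sqrt2(A-I)^{-1}e_1$, Lemma~\ref{lem:stage}(a) gives $Azz^\hh+zz^\hh A^\hh+e_1e_1^\hh=ff^\hh$. So $\|\Lya(-zz^\hh)\|_1=1$. In contrast, after one step \eqref{eq:adi} the two residual factors are, up to scalars whose product has modulus one,
\[
(T-aI)(I-\overline bT)^{-1}f=-a\tau e_2+(1-a\overline b)\tau^2e_3
\]
and the same vector with $a$ and $b$ exchanged, where $|a|,|b|<1$. Both have norm at least $\tau/\sqrt2$, so the residual has norm at least $\tau^2/2$.
\end{rem}

\section{Sylvester equation}\label{sec:sylv}
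For \eqref{eq:sylv} there is no order to work with. Instead we improve the two factors of $Y=UV^\hh$ one after the other. The tool is the known factorization formula for the nuclear norm, cf.\ \cite{RecFP10}, in the following form: for $M\in\C^{n\times q}$ and $N\in\C^{m\times q}$,
\begin{equation}\label{eq:nuc}
\|MN^\hh\|_1=\inf_{\Omega\succ0}\ \tfrac12\big(\tr(M\Omega M^\hh)+\tr(N\Omega^{-1}N^\hh)\big).
\end{equation}
Here ``$\le$'' follows from $\|M_1N_1^\hh\|_1\le\|M_1\|_2\|N_1\|_2$. If $M$ and $N$ have full column rank and $MN^\hh=Q_1\Sigma Q_2^\hh$ is a thin singular value decomposition, then $MT=Q_1\Sigma^{1/2}$ and $NT^{-\hh}=Q_2\Sigma^{1/2}$ for a regular $T$, and $\Omega=TT^\hh$ gives equality. In general, append the rows $\delta I_q$ to $M$ and $N$. This only increases the traces, and we let $\delta\to0$. For real $M$ and $N$, real $\Omega$ suffice.

\subsection{Improving one factor}
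The next lemma replaces $V$ by a better factor which solves a Sylvester equation of the type \eqref{eq:stage}. The Riccati equation in its proof is the one of the stationary Kalman filter \cite{KaiSH00}, with the weight $\Omega$ from \eqref{eq:nuc} in the role of the noise covariance.

\begin{lem}\label{lem:one}
Let $A$ and $B$ be dissipative. Let $U\in\C^{n\times k}$ satisfy $AU+US+FD=0$, where $S$ is stable and the pair $(D,S)$ is observable. For every $V\in\C^{m\times k}$ and $\varepsilon>0$ there are $V'$, a stable $\breve S$ and $\breve D$ such that \eqref{eq:stage} holds with $\hat Z=U$, $\hat S=S$, $\hat D=D$, $\breve Z=V'$, and
\begin{equation}\label{eq:one}
\|\Res(UV'^\hh)\|_1+2\|U(V-V')^\hh\|_{A,B}\le\|\Res(UV^\hh)\|_1+\varepsilon .
\end{equation}
For real data, $V'$, $\breve S$ and $\breve D$ can be chosen real.
\end{lem}

\begin{proof}
Define the $(k+r)\times k$ matrices $J=\left[\begin{smallmatrix}S\\D\end{smallmatrix}\right]$ and $E=\left[\begin{smallmatrix}I_k\\0\end{smallmatrix}\right]$, and let
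\[
M=[U,\,F],\qquad N(V)=[BV,\,G]-VJ^\hh .
\]
Then $ME=U$ and $MJ=-AU$, so $\Res(UV^\hh)=MN(V)^\hh$ for every $V$. Write $N=N(V)$ for the given $V$. By \eqref{eq:nuc} there is $\Omega=\left[\begin{smallmatrix}\Omega_{11}&\Omega_{12}\\\Omega_{21}&\Omega_{22}\end{smallmatrix}\right]\succ0$, with $\Omega_{11}$ of size $k\times k$, such that
\begin{equation}\label{eq:Omega}
\tfrac12\big(\tr(M\Omega M^\hh)+\tr(N\Omega^{-1}N^\hh)\big)\le\|\Res(UV^\hh)\|_1+\varepsilon .
\end{equation}

\emph{Construction of $V'$.} Let $\tilde S=\Omega_{12}\Omega_{22}^{-1}D-S$ and consider the $k\times k$ Riccati equation
\begin{equation}\label{eq:ric}
\tilde S\Theta+\Theta\tilde S^\hh-\Theta D^\hh\Omega_{22}^{-1}D\Theta+\big(\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21}\big)=0 .
\end{equation}
The pair $(D,\tilde S)$ is observable and the constant term is positive definite. Under these conditions there is a unique solution $\Theta\succ0$ for which $\tilde S-\Theta D^\hh\Omega_{22}^{-1}D$ is stable \cite[Sec.~9.1]{LanR95}. By uniqueness it is real for real data. Put
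\[
L=(\Omega_{12}-\Theta D^\hh)\Omega_{22}^{-1},\qquad K=\begin{bmatrix}L\\ I_r\end{bmatrix}.
\]
The stable matrix just mentioned equals $LD-S$. Comparing blocks shows that \eqref{eq:ric} can be written as
\begin{equation}\label{eq:split}
\Omega=K\Omega_{22}K^\hh+J\Theta E^\hh+E\Theta J^\hh .
\end{equation}
Set $\breve S=(LD-S)^\hh$ and $\breve D=-L^\hh$, and let $V'$ solve $BV'+V'\breve S+G\breve D=0$. Then \eqref{eq:stage} holds. With $\hat H=MK$ and $\breve H=G-V'D^\hh$, the equation for $V'$ reads $BV'-V'S^\hh=\breve HL^\hh$. Hence
\[
N(V')=\breve HK^\hh,\qquad \Res(UV'^\hh)=\hat H\breve H^\hh .
\]

\emph{The left factor.} From \eqref{eq:split} we obtain $M\Omega M^\hh=\hat H\Omega_{22}\hat H^\hh-AU\Theta U^\hh-U\Theta U^\hh A^\hh$. Thus
\begin{equation}\label{eq:left}
\tr(M\Omega M^\hh)=\tr(\hat H\Omega_{22}\hat H^\hh)+2\|A_0^{1/2}U\Theta^{1/2}\|_2^2 .
\end{equation}

\emph{The right factor.} With $\Delta=V-V'$ we have $N=\breve HK^\hh+B\Delta E^\hh-\Delta J^\hh$. As $[E,K]$ is regular, there is $\Xi\in\C^{(k+r)\times m}$ with
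\[
E^\hh\Xi=-\Theta^{-1}\Delta^\hh,\qquad K^\hh\Xi=\Omega_{22}^{-1}\breve H^\hh .
\]
Using \eqref{eq:split} in the second line, we find
\begin{align*}
N\Xi&=\breve H\Omega_{22}^{-1}\breve H^\hh-B\Delta\Theta^{-1}\Delta^\hh-\Delta J^\hh\Xi,\\
\Xi^\hh\Omega\Xi&=\breve H\Omega_{22}^{-1}\breve H^\hh-\Xi^\hh J\Delta^\hh-\Delta J^\hh\Xi .
\end{align*}
Since $(N^\hh-\Omega\Xi)^\hh\Omega^{-1}(N^\hh-\Omega\Xi)\succeq0$, it follows that
\[
N\Omega^{-1}N^\hh\succeq N\Xi+\Xi^\hh N^\hh-\Xi^\hh\Omega\Xi
=\breve H\Omega_{22}^{-1}\breve H^\hh-B\Delta\Theta^{-1}\Delta^\hh-\Delta\Theta^{-1}\Delta^\hh B^\hh ,
\]
and therefore
\begin{equation}\label{eq:right}
\tr(N\Omega^{-1}N^\hh)\ge\tr(\breve H\Omega_{22}^{-1}\breve H^\hh)+2\|B_0^{1/2}\Delta\Theta^{-1/2}\|_2^2 .
\end{equation}

Now insert \eqref{eq:left} and \eqref{eq:right} into \eqref{eq:Omega}. By \eqref{eq:nuc} the two terms with $\Omega_{22}$ contribute at least $\|\hat H\breve H^\hh\|_1$. The remaining two contribute
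\[
\|A_0^{1/2}U\Theta^{1/2}\|_2^2+\|B_0^{1/2}\Delta\Theta^{-1/2}\|_2^2\ge2\|A_0^{1/2}U\Delta^\hh B_0^{1/2}\|_1 .
\]
This proves \eqref{eq:one}.
\end{proof}

\subsection{Converting an arbitrary approximation}
The hypothesis on $U$ in Lemma~\ref{lem:one} seems restrictive. However, it can always be met by adding columns to $F$ and zero columns to $G$. The new factor $V'$ then involves only the original columns of $G$, so a second application of the lemma needs no such padding.

\begin{thm}\label{thm:main}
Let $A$ and $B$ be dissipative, let $Y\in\C^{n\times m}$ have rank at most $k$, and let $\varepsilon>0$. Then there is an ADI iterate $Y'$ with at most $k$ steps such that
\begin{equation}\label{eq:mainineq}
\|\Res(Y')\|_1+2\|Y-Y'\|_{A,B}\le\|\Res(Y)\|_1+\varepsilon .
\end{equation}
If $A,B,F,G$ and $Y$ are real, then \eqref{eq:mainineq} is also satisfied by an $\ell$-stage ADI approximation with $\ell\le k$ for which all matrices in \eqref{eq:stage} are real.
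\end{thm}

\begin{proof}
Write $Y=UV^\hh$ with $k$ columns and put
\[
\tilde F=[F,\ U-AU],\qquad \tilde G=[G,\ 0],\qquad S=-I_k,\qquad D=\begin{bmatrix}0\\I_k\end{bmatrix}.
\]
Then $\tilde F\tilde G^\hh=FG^\hh$, so the residuals are unchanged. Moreover, $AU+US+\tilde FD=0$ and $(D,S)$ is observable. Lemma~\ref{lem:one} for $\tilde F,\tilde G$ yields $Y_1=UV_1^\hh$ with
\begin{equation}\label{eq:first}
\|\Res(Y_1)\|_1+2\|Y-Y_1\|_{A,B}\le\|\Res(Y)\|_1+\varepsilon/3
\end{equation}
and $BV_1+V_1S_1+GD_1=0$. Here $S_1=\breve S$ is stable and $D_1$ consists of the first $r$ rows of $\breve D$.

Let $\mathcal N$ be the unobservable subspace of $(D_1,S_1)$. It is $S_1$-invariant and $D_1$ vanishes on it. The restriction of $V_1$ to $\mathcal N$ thus solves a uniquely solvable homogeneous Sylvester equation and vanishes as well. Let the $\ell\le k$ columns of $Q$ be an orthonormal basis of $\mathcal N^\perp$. Then $Y_1=(UQ)(V_1Q)^\hh$ and
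\[
B(V_1Q)+(V_1Q)(Q^\hh S_1Q)+G(D_1Q)=0 ,
\]
where $Q^\hh S_1Q$ is stable and $(D_1Q,Q^\hh S_1Q)$ is observable.

If $\ell=0$, set $Y_2=Y_1=0$. Otherwise apply Lemma~\ref{lem:one} to $Y_1^\hh=(V_1Q)(UQ)^\hh$ and the adjoint equation, whose residual is $BY^\hh+Y^\hh A^\hh+GF^\hh=\Res(Y)^\hh$. The conditions \eqref{eq:stage} are symmetric in the two sides. So we obtain an $\ell$-stage ADI approximation $Y_2$ for \eqref{eq:sylv} with
\[
\|\Res(Y_2)\|_1+2\|Y_1-Y_2\|_{A,B}\le\|\Res(Y_1)\|_1+\varepsilon/3 .
\]
Together with \eqref{eq:first} and the triangle inequality this gives \eqref{eq:mainineq} for $Y_2$, with $2\varepsilon/3$ in place of $\varepsilon$. For real data all matrices so far can be taken real. Finally, by Lemma~\ref{lem:stage}(c) we can replace $Y_2$ by an ADI iterate with $\ell$ steps at the cost of another $\varepsilon/3$.
\end{proof}

The proof is constructive, and the shifts come from two Riccati equations of size at most $k$. For real data and $r=1$, Lemma~\ref{lem:stage}(b) gives a real ADI iterate whose two sets of shifts are closed under conjugation.

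\begin{rem}
The factor $2$ in \eqref{eq:mainineq} cannot be increased. Take the scalar equation with $A=B=-1$, $F=G=1$, and $Y=-1$, so that $\Res(Y)=3$. Every ADI iterate satisfies $|\Res(Y')|\le1$ and $2|Y-Y'|\ge3-|\Res(Y')|\geq2$. For $c>2$ this gives $|\Res(Y')|+c|Y-Y'|\ge3+(c-2)$.
\end{rem}

\begin{rem}
The substitution $\tilde A=e^{\imath\theta}(A-cI)$, $\tilde B^\hh=e^{\imath\theta}(B^\hh+cI)$, $\tilde Y=e^{-\imath\theta}Y$ changes neither the residual nor the rank. Hence Theorem~\ref{thm:main} applies, with correspondingly moved shifts, whenever the fields of values of $A$ and $-B^\hh$ lie in opposite closed half-planes. This includes all pairs of Hermitian matrices, however their spectra interlace. Theorem~\ref{thm:min} below applies in the same way whenever the two fields of values are disjoint.
\end{rem}

\subsection{The minimizers}
In the strictly dissipative case we can identify the minimizers themselves. The first order optimality conditions provide two oblique projections that annihilate the residual.

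\begin{thm}\label{thm:min}
Let $A$ and $B$ be strictly dissipative. Then $\|\Res(\cdot)\|_1$ attains its minimum on the set of matrices of rank at most $k$. Every local minimizer $Y$ on this set is an $\ell$-stage ADI approximation with $\ell=\rank Y$. In particular $\rank\Res(Y)\le r$. For $r=1$ every local minimizer is an ADI iterate, and \eqref{eq:main} holds.
\end{thm}

\begin{proof}
The minimum exists because the Sylvester operator is invertible and the set is closed. Let $Y$ be a local minimizer. We may assume $\ell\ge1$ and write $Y=\hat Z\breve Z^\hh$ with factors of full column rank $\ell$. Put $R=\Res(Y)$.

The convex function $\Delta\mapsto\|R+A\hat Z\Delta^\hh+\hat Z\Delta^\hh B^\hh\|_1$ has a local minimum at $\Delta=0$. By the chain rule for subdifferentials there is a subgradient $W$ of the nuclear norm at $R$ with
\begin{equation}\label{eq:kkt}
W^\hh A\hat Z+B^\hh W^\hh\hat Z=0 .
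\end{equation}
As the spectral norm is dual to the nuclear norm, $\|W\|_\infty\le1$ and $\Real\tr(W^\hh R)=\|R\|_1$. This forces $Wv=u$ and $W^\hh u=v$ for every pair $u,v$ of left and right singular vectors of $R$ that belongs to a nonzero singular value. Consequently
\[
\Gamma=I-WW^\hh\succeq0\qquad\text{and}\qquad\Gamma R=0 .
\]
By \eqref{eq:kkt},
\[
C:=\hat Z^\hh\Gamma A\hat Z=\hat Z^\hh A\hat Z+(W^\hh\hat Z)^\hh B^\hh(W^\hh\hat Z),
\]
so $C$ is strictly dissipative. The matrix $N=\hat Z^\hh\Gamma\hat Z\succeq0$ is regular, since $Nx=0$ implies $\Gamma\hat Zx=0$, hence $x^\hh Cx=0$ and $x=0$. Therefore $\hat\Pi=\Gamma\hat ZN^{-1}$ satisfies
\[
\hat\Pi^\hh\hat Z=I,\qquad \hat\Pi^\hh R=0,\qquad \hat\Pi^\hh A\hat Z=N^{-1}C .
\]
The last matrix is stable, because each of its eigenvalues has the form $x^\hh Cx/x^\hh Nx$.

The same argument for the adjoint equation gives $\breve\Pi$ with $\breve\Pi^\hh\breve Z=I$, $R\breve\Pi=0$ and $\breve\Pi^\hh B\breve Z$ stable. Define
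\[
\hat S=(\breve\Pi^\hh B\breve Z)^\hh,\qquad \hat D=G^\hh\breve\Pi,\qquad \breve S=(\hat\Pi^\hh A\hat Z)^\hh,\qquad \breve D=F^\hh\hat\Pi .
\]
The three equations in \eqref{eq:stage} are then exactly $R\breve\Pi=0$, $R^\hh\hat\Pi=0$ and $\hat\Pi^\hh R\breve\Pi=0$. The remaining claims follow from Lemma~\ref{lem:stage}.
\end{proof}

In terms of Section~\ref{sec:RK}, Theorem~\ref{thm:min} has the following consequence.

\begin{cor}
Let $r=1$ and let $A$ and $B$ be strictly dissipative. There is a DIRK quadrature satisfying \eqref{eq:M}, with at most $k$ stages, whose residual is no larger in the nuclear norm than that of any quadrature \eqref{eq:RK} with $k$ stages in total, whatever its tableaus and weights. Any quadrature with $k$ stages that attains the same residual norm produces an ADI iterate.
\end{cor}

\section{Other Schatten norms}\label{sec:schatten}
For $p>1$ it can pay to spread the residual over many directions. We determine how much can be gained in this way.

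\begin{thm}\label{thm:schatten}
Let $1\le p\le\infty$ and $k\ge1$.
\begin{itemize}
\item[(a)] If $A$ and $B$ are dissipative and $\rank Y\le k$, then
\[
\inf_{Y'}\|\Res(Y')\|_p\le(2k+r)^{1-1/p}\,\|\Res(Y)\|_p ,
\]
where $Y'$ runs over the ADI iterates with at most $k$ steps.
\item[(b)] If $A$ is stable and dissipative and $X$ is Hermitian with $\rank X\le k$, then there is a symmetric ADI iterate $P$ with at most $k$ steps such that
\[
\|\Lya(P)\|_p\le(k+r)^{1-1/p}\,\|\Lya(X)\|_p .
\]
\item[(c)] For $r=1$ and all $k$ and $p$, neither factor can be decreased. This remains so if $A=B$ is required to be diagonal and strictly dissipative, and $X\succeq0$ in (b).
\end{itemize}
\end{thm}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}, from $\|\cdot\|_p\le\|\cdot\|_1$ and from H\"older's inequality, as $\rank\Res(Y)\le2k+r$. In (b) the quadratic form of $\Lya(X)$ vanishes on $\ker X\cap\ker F^\hh$, so $\rank R_+\le k+r$. Now use the first inequality in \eqref{eq:lyapineq} and H\"older's inequality.

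For (c) we first reduce the problem to finding suitable kernels, and then give one kernel for each case.

\emph{Reduction.} Suppose that a function $v\colon\R\to\C^q$ satisfies
\begin{equation}\label{eq:kernel}
v(y)^\hh v(x)-\|v(x)\|^2=\imath(x-y)\,\kappa(x,y),
\end{equation}
where $\kappa$ is a sum of $k$ products of a function of $x$ and a function of $y$. For finitely many nodes $x_i\in\R$ and weights $g_i>0$ put
\[
A_*=\imath\diag(x_i),\qquad f_i=g_i\|v(x_i)\|^2,\qquad Y=\big[g_ig_l\,\kappa(x_i,x_l)\big]_{i,l}.
\]
Then $\rank Y\le k$, and by \eqref{eq:kernel}
\[
R_*:=A_*Y+YA_*^\hh+fg^\TT=\big[g_ig_l\,v(x_l)^\hh v(x_i)\big]_{i,l}\succeq0 .
\]
The nonzero eigenvalues of $R_*$ are those of $\Phi=\sum_ig_i^2v(x_i)v(x_i)^\hh$, and $\sum_if_ig_i=\tr\Phi$. We claim that the best factor is at least $\tr\Phi/\|\Phi\|_p$.

Let $\eta>0$. Repeat every node $s$ times and divide the weights by $\sqrt s$. This does not change $\Phi$, and for large $s$ we get $2k\max_if_ig_i\le\eta$. Keeping $f$, $g$ and $Y$ fixed from now on, move the nodes slightly so that they become distinct, with minimal distance $\gamma>0$. Then set $A=B=\diag(\lambda_i)$ with $\lambda_i=\imath x_i-\delta$ and $0<\delta<\gamma/4$. If the displacement and $\delta$ are small enough, then $\|\Res(Y)\|_p\le\|\Phi\|_p+\eta$.

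An ADI iterate $Y'$ with at most $k$ steps has a residual of rank at most one. By the Cauchy--Schwarz inequality and \eqref{eq:phipsi},
\[
\|\Res(Y')\|_p=\|\varphi(A)f\|\,\|\psi(A)g\|\ge\sum_if_ig_i\prod_\alpha\left|\frac{\lambda_i-\overline\alpha}{\lambda_i+\alpha}\right| ,
\]
where $\alpha$ runs over the at most $2k$ shifts $\hat\alpha_j,\breve\alpha_j$. For $\alpha=-a-\imath y$ with $a>0$ we have
\[
1-\left|\frac{\lambda_i-\overline\alpha}{\lambda_i+\alpha}\right|^2=\frac{4\delta a}{(\delta+a)^2+(x_i-y)^2}\le\frac{2\delta}{|x_i-y|},
\]
and $|x_i-y|\ge\gamma/2$ for all but at most one index $i$. Discarding these at most $2k$ indices, we obtain
\[
\|\Res(Y')\|_p\ge(1-4\delta/\gamma)^k(\tr\Phi-\eta)
\]
for all shifts. Letting $\delta\to0$ and then $\eta\to0$ proves the claim.

\emph{The factor in (b).} Let $w(x)=(1+\imath x)/(1-\imath x)$ and
\[
v(x)=(k+1)^{-1/2}\big(1,w(x),\dots,w(x)^k\big)^\TT ,
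\]
so that $\|v(x)\|=1$. For $\zeta=w(x)\overline{w(y)}$ we have
\[
\sum_{j=0}^k(\zeta^j-1)=(\zeta-1)\sum_{j=0}^{k-1}(k-j)\zeta^j,\qquad \zeta-1=\frac{2\imath(x-y)}{(1-\imath x)(1+\imath y)} .
\]
Thus \eqref{eq:kernel} holds with
\[
\kappa(x,y)=\sum_{j=0}^{k-1}\frac{2(k-j)}{k+1}\,u_j(x)\overline{u_j(y)},\qquad u_j(x)=\frac{w(x)^j}{1-\imath x}.
\]
Here $f=g$ and $Y\succeq0$, so we are in the setting of (b). Choose $g_i=1$ and $k+1$ nodes for which the points $w(x_i)$ form a regular polygon on the unit circle that avoids $-1$. Then $\Phi=I_{k+1}$ and $\tr\Phi/\|\Phi\|_p=(k+1)^{1-1/p}$.

\emph{The factor in (a).} For $\tau>0$ and $j=1,\dots,k$ let $t_j(x)=\tau^2(x-j)$, and define $v(x)\in\R^{2k+1}$ by
\[
v(x)=\big(1,v_1(x)^\TT,\dots,v_k(x)^\TT\big)^\TT,\qquad v_j(x)=\frac{\tau}{1+t_j(x)^2}\begin{bmatrix}1\\t_j(x)\end{bmatrix}.
\]
Then
\[
v_j(y)^\TT v_j(x)-\|v_j(x)\|^2=(x-y)\,\frac{\tau^4}{1+t_j(x)^2}\,\frac{t_j(y)}{1+t_j(y)^2},
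\]
and summing over $j$ gives \eqref{eq:kernel}. Take the $k$ nodes $j$ with weight $1/\tau$, and the $2k$ nodes $j\pm1/(\tau\sqrt k)$ with weight $1/\sqrt{2k}$. Let $e_0$ be the first unit vector and let $e_j',e_j''$ be the two unit vectors of the $j$th block. As $\tau\to\infty$, the vectors $g_iv(x_i)$ tend to
\[
e_j'\qquad\text{and}\qquad \frac{e_0\pm\sqrt k\,e_j''}{\sqrt{2k}},\qquad j=1,\dots,k,
\]
respectively. Hence $\Phi\to I_{2k+1}$ and $\tr\Phi/\|\Phi\|_p\to(2k+1)^{1-1/p}$.
\end{proof}

In particular, for $r=1$ the nuclear norm is the only one of the norms $\|\cdot\|_p$, $1\le p\le\infty$, in which ADI is always optimal.

\section{Conclusion}\label{sec:concl}
In \cite{BerF19} the low rank of the residual is imposed on a Runge-Kutta method, and ADI is the outcome. We have shown that for dissipative coefficients this restriction costs nothing in the nuclear norm, even in comparison with arbitrary matrices of the same rank. For strictly dissipative coefficients it is a necessary condition for optimality, and nearly optimal matrices are close to ADI iterates by \eqref{eq:mainineq}. For $r=1$, the search for a rank $k$ matrix with minimal residual thus reduces to the choice of $2k$ shifts, or of $k$ shifts for a Lyapunov equation.

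For $r>1$ these statements concern the tangential iteration \eqref{eq:adi} rather than block ADI, and we do not know whether the factors in Theorem~\ref{thm:schatten} remain sharp. We have also not addressed how to compute optimal shifts for large problems.

\end{document}
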